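# Uniform accuracy from linearly many collocation points: Fredholm equations with quasi-analytic kernels on the ball

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fredholm integral equations; Collocation; Radial and perceptron networks; Tractability; Randomized algorithms; Quasi-analytic classes

**Abstract.** The number of collocation points needed to train a network solution of a Fredholm equation of the second kind to uniform accuracy $\varepsilon$ is studied, for data with bounded $\mathcal L^1$-norm and exactly known point values. For radial and perceptron kernels on the unit ball of $\mathbb R^d$ whose profile lies in a quasi-analytic Denjoy–Carleman class, a number of random points linear in $d$ is shown to suffice. Every other Denjoy–Carleman class contains a radial profile requiring exponentially many points. For the Gaussian kernel of fixed width on the ball, $d\,\varepsilon^{-1-o(1)}$ points suffice. Among methods choosing their points in advance, this is optimal up to a factor $d^{o(1)}$ when $\varepsilon$ is small and at least a fixed power of $1/d$. On the unit cube, the same kernel requires exponentially many points, even if they are chosen adaptively and at random.

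## 1. Introduction

A Fredholm integral equation of the second kind on $X\subset\mathbb R^d$ asks for a function $\phi$ such that

$$\phi-\lambda T_K\phi=f,\qquad T_K\phi(x):=\int_XK(x,y)\phi(y)\,dy. \tag{1}$$

A network solution has the form $f+g$, where $g$ is a linear combination of $n$ radial or perceptron units fitted to values computed at $l$ collocation points. Its cost depends on both $n$ and $l$.

Gnecco, Kůrková and Sanguineti [1], using a bound of Girosi [2], showed that $n$ can be moderate in high dimension. For the Gaussian kernel, their uniform error bound is of order $\sqrt{d\ln n/n}$. Their guarantee for training is much more expensive. It is stated on the unit cube, uses a grid of $(m+1)^d$ points, and contains an error term of order $1/m$ [1, Theorem 8]. This leaves open whether a small network can be trained to uniform accuracy on a small set of points.

There is a geometric reason for doubt. Given subexponentially many points in the unit ball, most directions are almost orthogonal to all of them. Exponential lower bounds are known for ridge functions of finite smoothness [3,4] and for ReLU networks [5]. For very smooth functions, Taylor expansion avoids exponential growth, but it uses about $d^P$ values, with a degree $P$ that increases with the accuracy [6].

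In this paper, we determine for which smoothness classes the obstacle can be overcome. Errors are measured in the supremum norm, relative to a bound on the $\mathcal L^1$-norm of the data, and point values are exact.

- On the unit ball, $C(\varepsilon)\,d$ random points suffice for radial and perceptron kernels with a fixed quasi-analytic profile. For analytic profiles, $C(\varepsilon)$ is polynomial in $1/\varepsilon$. Every non-quasi-analytic Denjoy–Carleman class contains a radial profile requiring $2^{d-1}$ points (Theorem 1).
- For the Gaussian kernel $e^{-b\|x-y\|^2}$ on the ball, with $b$ fixed, $d\,\varepsilon^{-1-o(1)}$ points suffice (Theorem 2). Nonadaptive methods need at least of order $d/(\varepsilon\ln d)$ points when $\varepsilon$ is small and at least a fixed power of $1/d$ (Theorem 3).
- If $b$ depends on $d$, polynomially many points suffice on the ball exactly when $b=O(\ln d)$. On the unit cube, exponentially many are needed for every fixed $b$ (Theorem 4 and Corollary 2).

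The closest earlier result is due to Zaitseva, Malykhin and Ryutin [7]. They recover a *single* analytic ridge function on the ball from $O(d\ln^2(d/\varepsilon))$ adaptively chosen, very accurate values. We share with them the idea of extrapolating along rays. Their algorithm identifies the one ridge direction, whereas a solution of (1) involves a continuous mixture of units. Recovery of tensors of exactly low rank is studied in [10]. We know of no earlier bound polynomial in $d$ and $1/\varepsilon$ for uniform recovery of arbitrary such mixtures from point values.

Kunsch [8], building on Mathé [9], showed that randomization can make uniform approximation in Hilbert spaces tractable when *arbitrary linear functionals* are available. Theorem 2 obtains this effect for the Gaussian reproducing kernel space on the ball using function values alone.

Our upper bounds rest on placing the points in random two-dimensional planes. At a random point, a component of degree $p$ is typically of size $d^{-p/2}$ and is hidden by components of lower degree. Within a plane those components can be removed. What remains gives an estimator, valid at every point of the ball, whose variance is bounded independently of $d$.

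Section 2 defines collocation methods and relates them to network training. Section 3 collects two tools. Sections 4 and 5 treat quasi-analytic and Gaussian kernels. Section 6 contains the Gaussian lower bounds, and Section 7 is a discussion. Two auxiliary lemmas are proved in Appendix A.

## 2. Collocation methods for Fredholm integral equations

Throughout, $d\ge3$ and $0<\varepsilon\le1/2$. The set $X$ is compact and convex with nonempty interior, and $B_d$ is the closed Euclidean unit ball. The functions $K$ and $f$ are continuous, $\lambda\ne0$, and $I-\lambda T_K$ is invertible on $\mathcal C(X)$. We write $\|\cdot\|_1$ for the $\mathcal L^1(X)$-norm. The letters $c,C$ denote positive constants that may change from line to line.

Two kinds of training are considered in [1]. In the first, values of $\phi$ are computed at the collocation points, which gives values of $\phi-f=\lambda T_K\phi$. In the second, one evaluates the residual of a candidate $f+g$,

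$$(I-\lambda T_K)(f+g)-f=(I-\lambda T_K)g-\lambda T_Kf,$$

which depends on $f$ only through $T_Kf$. In both cases, one samples a function $T_Kw$, with $w=\phi$ or $w=f$.

A *collocation method with $l$ points* selects $x_1,\dots,x_l\in X$, receives $w(x_j)$ and $T_Kw(x_j)$, and returns a bounded function $\hat F$. The points may be random and may depend on earlier answers. All rules are assumed measurable. The method is *nonadaptive* if the points do not depend on the answers. It has *accuracy $\varepsilon$* if

$$\Pr\{\|T_Kw-\hat F\|_{\sup}\le\varepsilon\}\ge3/4\qquad\text{for every }w\in\mathcal C(X)\text{ with }\|w\|_1\le1 .$$

Let $l(\varepsilon,K,X)$ be the least number of points of such a method, and let $l^{\rm non}(\varepsilon,K,X)$ be the least number for nonadaptive methods. Our upper bounds never use the values $w(x_j)$.

The next proposition turns $\hat F$ into a loss function for an arbitrary set $\mathcal G\subset\mathcal C(X)$ of networks. Let $c_1$ and $c_2$ be the norms of $I-\lambda T_K$ and of its inverse on $\mathcal C(X)$.

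**Proposition 1.** *Suppose that $\|T_Kf-\hat F\|_{\sup}\le\varepsilon$, and put $\mathcal E(g):=\|(I-\lambda T_K)g-\lambda\hat F\|_{\sup}$. If $g\in\mathcal G$ and $\mathcal E(g)\le\inf_{\mathcal G}\mathcal E+\delta$, then*

$$\|\phi-f-g\|_{\sup}\le c_2\Big(c_1\inf_{g'\in\mathcal G}\|\phi-f-g'\|_{\sup}+2|\lambda|\varepsilon+\delta\Big).$$

**Proof.** We have $(I-\lambda T_K)(\phi-f)=\lambda T_Kf$. Hence, for every $g'$, the number $\mathcal E(g')$ differs from $\|(I-\lambda T_K)(\phi-f-g')\|_{\sup}$ by at most $|\lambda|\varepsilon$. Apply this to $g$ and to each $g'\in\mathcal G$, and use the definitions of $c_1$ and $c_2$. □

Conversely, an approximation of $\phi-f$ within $\varepsilon$ gives $T_K\phi$ within $\varepsilon/|\lambda|$ and $T_Kf$ within $c_1\varepsilon/|\lambda|$. So lower bounds on $l(\varepsilon,K,X)$ apply to both kinds of training, whatever the network.

## 3. Uniform estimates from random samples

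The first tool is the median-of-means device (see, e.g., [11]), applied on a net.

**Lemma 1.** *Let $\mathcal F$ be a family of $L$-Lipschitz functions on $B_d$. Suppose that, from the values of $F\in\mathcal F$ at a random set of $s$ points chosen independently of $F$, one can compute numbers $Z(x)$ satisfying*

$$|\mathbb EZ(x)-F(x)|\le\varepsilon/4,\qquad \operatorname{Var}Z(x)\le\sigma^2\qquad(x\in B_d).$$

*Then for $0<\tau<1$,*

$$Cs\,(1+\sigma^2/\varepsilon^2)\,\big(d\ln(2+L/\varepsilon)+\ln(1/\tau)\big)$$

*nonadaptive values give an $\hat F$ with $\|F-\hat F\|_{\sup}\le\varepsilon$ with probability at least $1-\tau$. Here $C$ is absolute.*

**Proof.** By Chebyshev's inequality, the mean of $1+\lceil64\sigma^2/\varepsilon^2\rceil$ independent copies of $Z(x)$ is within $\varepsilon/2$ of $F(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $J$ independent such means fails to be within $\varepsilon/2$ with probability at most $e^{-J/8}$.

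The same samples serve for all $x$. Take a union bound over an $\varepsilon/(2L)$-net of $B_d$ with at most $(1+4L/\varepsilon)^d$ points. Define $\hat F(x)$ as the median at a net point nearest to $x$. □

**Lemma 2.** *Let $r\in\{1,2\}$. Consider a family of smooth functions on $[0,h]^r$ whose partial derivatives of order at most $P+1$ are uniformly bounded. For small $\eta>0$, their Taylor coefficients at $0$ of order at most $P$ are given, with uniform error $O(\eta)$, by fixed linear combinations of their values on $\{0,\eta,\dots,P\eta\}^r$.*

**Proof.** A forward difference quotient of order at most $P$ with step $\eta$ is a weighted average of the corresponding derivative over $[0,P\eta]^r$. □

## 4. Estimates for kernels with quasi-analytic profiles

Let $\kappa$ be a function on a compact interval $\mathcal I$. A *kernel with profile $\kappa$* is a kernel on $B_d\times B_d$ of the form

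$$K(x,y)=\kappa\big(\alpha(y)\|x\|^2+\langle x,v(y)\rangle+\beta(y)\big),$$

where $\alpha,v,\beta$ are continuous, $|\alpha|\le2$, $\|v\|\le2$, and the argument of $\kappa$ always lies in $\mathcal I$. This includes radial kernels $\kappa(\|x-y\|^2)$, with $\mathcal I=[0,4]$. It also includes perceptron kernels, for which $\alpha=0$.

Let $1=m_0\le m_1\le\cdots$ be a log-convex sequence. The *Denjoy–Carleman class* $\mathcal C\{m\}$ on an interval consists of the smooth functions satisfying

$$|\kappa^{(n)}|\le AD^n\,n!\,m_n\qquad(n\ge0)$$

for some $A,D\ge1$. The choice $m_n\equiv1$ gives the analytic functions. The class is called *quasi-analytic* if

$$\sum_{n\ge0}\frac{m_n}{(n+1)\,m_{n+1}}=\infty. \tag{2}$$

We use the Denjoy–Carleman theorem [12, Section 1.3]. If (2) holds, a function in the class whose derivatives of all orders vanish at one point is zero. If (2) fails, the class on $\mathbb R$ contains a nonzero function with compact support.

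**Theorem 1.**

(i) *Suppose that (2) holds and $\kappa\in\mathcal C\{m\}$. For every $\varepsilon$ there is $C(\kappa,\varepsilon)$ such that, for all $d$ and all kernels $K$ with profile $\kappa$,*
$$l^{\rm non}(\varepsilon,K,B_d)\le C(\kappa,\varepsilon)\,d.$$
*If $\kappa$ is analytic, one can take $C(\kappa,\varepsilon)=C\varepsilon^{-C}$, with $C$ depending only on $\kappa$.*

(ii) *If (2) fails, there is $\kappa\in\mathcal C\{m\}$ such that the radial kernel $K(x,y)=\kappa(\|x-y\|^2)$ satisfies $l(1/4,K,B_d)\ge2^{d-1}$ for all $d$.*

**Proof.** (i) *Step 1: continuation along rays.* Let $\Delta$ be the compact set of triples $(\alpha,a,\beta)$ such that $|\alpha|,|a|\le2$ and $\alpha t^2+at+\beta\in\mathcal I$ for all $t\in[-1,1]$. Define $k_t\in\mathcal C(\Delta)$ by

$$k_t(\alpha,a,\beta):=\kappa(\alpha t^2+at+\beta).$$

Expanding the composition gives

$$\frac{\partial_t^nk_t}{n!}=\sum_{n/2\le j\le n}\binom{j}{n-j}\frac{\kappa^{(j)}(\alpha t^2+at+\beta)}{j!}\,(2\alpha t+a)^{2j-n}\alpha^{n-j}. \tag{3}$$

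The binomial coefficients sum to at most $2^n$, so (3) is bounded by $A(12D)^nm_n$. Let $h_n\in\mathcal C(\Delta)$ be its value at $t=0$.

We claim that there are $P$, $\Gamma$ and real coefficients $\gamma_n(t)$ with $|\gamma_n(t)|\le\Gamma$ such that

$$\Big\|k_t-\sum_{n\le P}\gamma_n(t)h_n\Big\|_{\mathcal C(\Delta)}\le\varepsilon/8\qquad(0\le t\le1). \tag{4}$$

Indeed, suppose that a finite signed measure $\nu$ on $\Delta$ annihilates every $h_n$. Then $t\mapsto\int k_t\,d\nu$ belongs to $\mathcal C\{m\}$ on $[-1,1]$, and all its derivatives vanish at $0$. It is therefore zero. By the Hahn–Banach theorem, each $k_t$ lies in the closed span of the $h_n$. Since $\{k_t\}$ is compact in $\mathcal C(\Delta)$, finitely many linear combinations suffice for all $t$. This proves (4), with $P$ and $\Gamma$ independent of $d$.

For analytic $\kappa$, we need quantitative bounds. The functions $t\mapsto k_t(\alpha,a,\beta)$ extend to uniformly bounded holomorphic functions on the interior $\Omega\subset\{|t|<2\}$ of a fixed ellipse with foci $\pm1$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. Then $[0,1]=\psi([0,\theta])$ for some $\theta<1$.

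The Taylor coefficients of $\zeta\mapsto k_{\psi(\zeta)}$ are uniformly bounded. The $j$th one is $\sum_{n\le j}\psi_{n,j}h_n$, where $\psi_{n,j}$ is the $j$th coefficient of $\psi^n$. Cauchy's estimate gives $|\psi_{n,j}|\le2^n$. Truncating the series in $\zeta$ yields (4) with

$$P=\lceil C\ln(1/\varepsilon)\rceil,\qquad\Gamma=2^P/(1-\theta). \tag{5}$$

*Step 2: reduction to polynomials on the sphere.* Let $F=T_Kw$ with $\|w\|_1\le1$. For a unit vector $\xi$, let $H_n(\xi)$ be the $n$th Taylor coefficient of $t\mapsto F(t\xi)$ at $0$. Put

$$G_t(\xi):=\sum_{n\le P}\gamma_n(t)H_n(\xi).$$

The triple $(\alpha(y),\langle\xi,v(y)\rangle,\beta(y))$ lies in $\Delta$. Hence (4) gives $|F(t\xi)-G_t(\xi)|\le\varepsilon/8$. Writing $\bar v:=v/2$, we obtain from (3) that

$$G_t(\xi)=\int_{B_d}\sum_{k\le P}q_{t,k}(y)\langle\xi,\bar v(y)\rangle^k\,w(y)\,dy,\qquad\sum_k|q_{t,k}(y)|\le M, \tag{6}$$

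where $M:=(P+1)\Gamma A(12D)^Pm_P$.

*Step 3: estimation from one random great circle.* Let $(u,u')$ be a uniformly random orthonormal pair in $\mathbb R^d$, and put $z:=u+iu'$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. For $0\le j\le2P$, let

$$\theta_j:=\frac{2\pi j}{2P+1},\qquad\xi_j:=u\cos\theta_j+u'\sin\theta_j.$$

Let $N_p$ be the dimension of the space of spherical harmonics of degree $p$. Define

$$\hat G_t(p):=\frac1{2P+1}\sum_{j=0}^{2P}G_t(\xi_j)e^{-ip\theta_j},\qquad Z_0(t\xi):=\operatorname{Re}\sum_{p=0}^PN_p\,\hat G_t(p)\,\langle z,\xi\rangle^p.$$

We use two classical facts [13, Chapter 2]. Let $Q_p$ be the Gegenbauer polynomial for the sphere in $\mathbb R^d$, normalized by $Q_p(1)=1$. Laplace's integral formula says that

$$\mathbb E\big[\langle u+iu',\xi\rangle^p\mid u\big]=Q_p(\langle u,\xi\rangle).$$

The addition theorem says that $N_p\mathbb E[G(u)Q_p(\langle u,\xi\rangle)]$ is the harmonic component of degree $p$ of $G$, evaluated at $\xi$.

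The vector $e^{-i\theta_j}z$ has the same distribution as $z$, and its real part is $\xi_j$. Therefore

$$\mathbb E\big[\hat G_t(p)\langle z,\xi\rangle^p\big]=\mathbb E\big[G_t(u)\langle z,\xi\rangle^p\big]=\mathbb E\big[G_t(u)Q_p(\langle u,\xi\rangle)\big].$$

Since $G_t$ is a polynomial of degree at most $P$, it follows that $\mathbb EZ_0(t\xi)=G_t(\xi)$.

We now bound the variance. On the circle, the term of degree $k$ in (6) is a trigonometric polynomial of degree at most $k$. It contributes nothing to $\hat G_t(p)$ when $k<p$. Moreover, $|\langle\xi_j,\bar v\rangle|\le|\langle z,\bar v\rangle|\le1$. Thus

$$|\hat G_t(p)|\le M\int_{B_d}|\langle z,\bar v(y)\rangle|^p\,|w(y)|\,dy. \tag{7}$$

Write $(a)_k:=a(a+1)\cdots(a+k-1)$. For a unit vector $\xi$, the variable $|\langle z,\xi\rangle|^2$ has the beta distribution with parameters $1$ and $d/2-1$. Its $k$th moment is $k!/(d/2)_k$. By (7) and the Minkowski and Cauchy–Schwarz inequalities,

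$$\Big(\mathbb E\big|\hat G_t(p)\langle z,\xi\rangle^p\big|^2\Big)^{1/2}\le M\left(\frac{(2p)!}{(d/2)_{2p}}\right)^{1/2}\le M\,\frac{2^pp!}{(d/2)_p}.$$

On the other hand, $N_p\le(d)_p/p!\le2^p(d/2)_p/p!$. The dependence on $d$ cancels, and we get

$$\big(\mathbb EZ_0(t\xi)^2\big)^{1/2}\le M\sum_{p\le P}4^p\le2\cdot4^PM.$$

*Step 4: passage to point values.* The number $Z_0(x)$ is a linear combination of the $H_n(\xi_j)$, with coefficients bounded in terms of $d$, $P$ and $\Gamma$. By Lemma 2 and (3), we can replace $H_n(\xi_j)$ by difference quotients of the values $F(r\eta\xi_j)$, $0\le r\le P$. For small $\eta$, chosen independently of $F$, this changes every $Z_0(x)$ by at most $\varepsilon/8$.

The resulting estimator uses $(P+1)(2P+1)$ points. Its bias is at most $\varepsilon/4$ and its standard deviation is at most $2\cdot4^PM+1$. The function $F$ is Lipschitz with constant $6\sup|\kappa'|$. Lemma 1 proves the first assertion, and (5) gives the second.

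(ii) After translating and rescaling a compactly supported member of the class, we obtain $\kappa$ with $\kappa(0)=1$ and support in $[-1/64,1/64]$. By a volume comparison, $B_d$ contains $2^d$ points $y_i$ at mutual distances at least $1/2$.

Let $w_i$ be a continuous probability density concentrated sufficiently close to $y_i$. Then $T_Kw_i(y_i)>1/2$. Both $w_i$ and $T_Kw_i$ vanish outside the open ball of radius $1/4$ about $y_i$, and these balls are disjoint.

Run a method of accuracy $1/4$ on $w=0$. Some ball, say the $i$th, is visited with probability at most $l2^{-d}$. When it is not visited, the outputs for $0$ and $w_i$ coincide, and they cannot both be accurate. Hence $3/4-l2^{-d}\le1/4$. □

Theorem 1(i) covers the Gaussian, multiquadric and inverse multiquadric kernels, and logistic perceptron kernels with bounded parameters. In the analytic case, Step 4 permits $\eta=d^{-CP}$. Difference quotients amplify errors by at most $(2/\eta)^P$, so $O(\ln d\,\ln^2(1/\varepsilon))$ correct digits of each value suffice.

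## 5. Estimates for Gaussian kernels

For $b>0$, let $S_d^b(x,y):=e^{-b\|x-y\|^2}$, and let $\mathcal H$ be its reproducing kernel Hilbert space on $B_d$. The functions

$$E_\alpha(x):=e^{-b\|x\|^2}\frac{(\sqrt{2b}\,x)^\alpha}{\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,$$

form an orthonormal basis of $\mathcal H$ [14]. Every $F\in\mathcal H$ satisfies $\|F\|_{\sup}\le\|F\|_{\mathcal H}$ and is Lipschitz with constant $\sqrt{2b}\|F\|_{\mathcal H}$. For $K=S_d^b$, the reproducing property gives

$$\|T_Kw\|_{\mathcal H}^2=\int_{B_d} w\,T_Kw\le\|w\|_1\|T_Kw\|_{\sup}. \tag{8}$$

Put

$$\Lambda(b,\varepsilon):=\exp\!\Big(2b+4\sqrt{b\ln(100/\varepsilon)}\Big)\big(b+\ln(100/\varepsilon)\big)^3.$$

For fixed $b$, this is $\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold.*

(i) $l^{\rm non}(\varepsilon,S_d^b,B_d)\le C\Lambda(b,\varepsilon)\,d/\varepsilon$.

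(ii) *Every $F$ in the unit ball of $\mathcal H$ can be recovered with uniform error $\varepsilon$, with probability at least $3/4$, from $C\Lambda(b,\varepsilon)\,d/\varepsilon^2$ nonadaptive random function values.*

(iii) *If $1\le p\le d$ and $\varepsilon<2^{-1/2}e^{-b}(2b/p)^{p/2}$, every deterministic method with uniform error $\varepsilon$ on the unit ball of $\mathcal H$ needs more than $\frac12\binom dp$ linear functionals, even if they are chosen adaptively.*

**Proof.** We first construct an estimator for functions with $\|F\|_{\mathcal H}\le2$. Set

$$\delta:=\varepsilon/100,\qquad P:=\lceil3b+3\ln(1/\delta)\rceil,\qquad R^2:=\exp\!\Big(2b+4\sqrt{b\ln(1/\delta)}\Big).$$

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $z:=(g+ig')/\sqrt2$. The random variables $z^\alpha/\sqrt{\alpha!}$ are orthonormal, as in Bargmann's construction [15]. For $F=\sum F_\alpha E_\alpha$, define

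$$\tilde F(z):=\sum_{|\alpha|\le P}F_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad\psi_x(z):=e^{\sqrt{2b}\langle z,x\rangle-b\|x\|^2}=\sum_\alpha E_\alpha(x)\frac{z^\alpha}{\sqrt{\alpha!}}.$$

Then $\mathbb E|\tilde F|^2\le\|F\|_{\mathcal H}^2$ and $\mathbb E[\tilde F\overline{\psi_x}]=\sum_{|\alpha|\le P}F_\alpha E_\alpha(x)$.

The sum $\sum_{|\alpha|>P}E_\alpha(x)^2$ is the probability that a Poisson variable of mean $2b\|x\|^2$ exceeds $P$. It is at most $e^{2b}2^{-P}\le\delta^2$. Hence

$$\big|\mathbb E[\tilde F\overline{\psi_x}]-F(x)\big|\le\delta\|F\|_{\mathcal H}.$$

Next, let $\chi_x:=\psi_x\mathbf 1_{\{|\psi_x|\le R\}}$. The function $|\psi_x|^2=\exp(2\sqrt b\langle g,x\rangle-2b\|x\|^2)$ is the likelihood ratio of a Gaussian shift. Thus, for a standard normal variable $\gamma$,

$$\mathbb E|\psi_x-\chi_x|^2=\Pr\big\{2\sqrt b\|x\|\gamma+2b\|x\|^2>\ln R^2\big\}\le\Pr\big\{\gamma>2\sqrt{\ln(1/\delta)}\big\}\le\delta^2.$$

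The value $\tilde F(z)$ can be obtained from real samples in the plane spanned by $g$ and $g'$. Indeed, it is the Taylor polynomial of degree $P$ of

$$(s,t)\mapsto e^{b\|sg+tg'\|^2}F(sg+tg'),$$

evaluated at $(s,t)=(1,i)/(2\sqrt b)$. For fixed $g,g'$, these functions are entire and locally uniformly bounded over $\|F\|_{\mathcal H}\le2$. By Lemma 2, $(P+1)^2$ values of $F$ near the origin give a number $Y$ with $|Y-\tilde F(z)|\le\delta/R$. The points depend on $g,g'$ but not on $F$.

The estimator $Z(x):=\operatorname{Re}(Y\overline{\chi_x})$ therefore satisfies

$$|\mathbb EZ(x)-F(x)|\le5\delta,\qquad\big(\mathbb EZ(x)^2\big)^{1/2}\le R\|F\|_{\mathcal H}+\delta. \tag{9}$$

Statement (ii) follows from (9) and Lemma 1.

For (i), we use the fact that, by (8), a small uniform error also makes the variance small. Let

$$\mathcal V:=\{T_Kw:w\in\mathcal C(B_d),\ \|w\|_1\le1\},$$

and let $F\in\mathcal V$. Put $J:=\lceil\log_2(1/\varepsilon)\rceil$ and $F_0:=0$. We construct $F_1,\dots,F_J\in\mathcal V$ with $\|F-F_k\|_{\sup}\le2^{-k}$.

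Suppose that this holds for some $k<J$. By (8), the difference $r:=F-F_k$ satisfies $\|r\|_{\mathcal H}^2\le2^{1-k}$. Since $F_k$ is known, values of $F$ give values of $r$. Applied to $r$, the estimator in (9) has bias at most $2^{-k}/20$ and variance at most $CR^22^{-k}$. By Lemma 1,

$$C\Lambda(b,\varepsilon)\,d\,2^k$$

fresh points give an $\hat r$ with $\|r-\hat r\|_{\sup}\le2^{-k}/5$, except with probability $1/(4J)$.

From a fixed sequence uniformly dense in $\mathcal V$, choose the first element $F_{k+1}$ satisfying

$$\|F_{k+1}-F_k-\hat r\|_{\sup}\le2^{-k}/4.$$

If there is none, put $F_{k+1}:=F_k$. When $\hat r$ is accurate, such an element exists because $F\in\mathcal V$, and then $\|F-F_{k+1}\|_{\sup}\le2^{-k-1}$.

All stages succeed with probability at least $3/4$. Their points can be drawn in advance, and $\sum_{k<J}2^k\le2/\varepsilon$. This proves (i).

Statement (iii) follows from a standard projection argument (cf. [8]). Let $W$ be the span of the $E_\alpha$ with $\alpha\in\{0,1\}^d$ and $|\alpha|=p$. Run the method on the zero function, and let $\Pi$ be the orthogonal projection onto the subspace of $W$ annihilated by the functionals it uses.

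If there are at most $\frac12\binom dp$ functionals, then $\|\Pi E_\alpha\|_{\mathcal H}^2\ge1/2$ for one of these indices $\alpha$. Put $F:=\Pi E_\alpha/\|\Pi E_\alpha\|_{\mathcal H}$. All other basis functions of $W$ vanish at $x=\alpha/\sqrt p$, so $F(x)\ge2^{-1/2}e^{-b}(2b/p)^{p/2}$. The method cannot distinguish $F$ from $-F$. □

By (ii) and (iii), for fixed $b$, random function values give a bound linear in $d$ on a class for which no deterministic linear information gives a bound polynomial in $d$ and $1/\varepsilon$. Statement (i) yields the following guarantee for training.

**Corollary 1.** *Let $K=S_d^b$ on $B_d$, $|\lambda|\operatorname{vol}(B_d)\le1/2$, and $\|f\|_1\le s$ for a known $s>0$. For every $n$, the values of $T_Kf$ at $C\Lambda(b,\varepsilon)d/\varepsilon$ random points determine a network $g$ with $n$ Gaussian units such that, with probability at least $3/4$,*

$$\|\phi-f-g\|_{\sup}\le|\lambda|s\,(6/\sqrt n+5\varepsilon).$$

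**Proof.** By scaling, assume $s=1$. The operator $\lambda T_K$ has norm at most $1/2$ on both $\mathcal C(B_d)$ and $\mathcal L^1(B_d)$. So $c_1\le3/2$, $c_2\le2$, and $\|\phi\|_1\le2$.

By the Maurey–Jones–Barron lemma [16], an element of the closed convex hull of a set of unit vectors in a Hilbert space has distance at most $1/\sqrt n$ from the set of their $n$-term convex combinations. Applied in $\mathcal H$, it bounds the best $n$-unit error for $\phi-f$ by $2|\lambda|/\sqrt n$. Now use Theorem 2(i) and Proposition 1 with $\delta=|\lambda|\varepsilon/2$. □

## 6. Lower bounds on numbers of collocation points

Gaussian mixtures cannot vanish on an open set without vanishing identically, so the proof of Theorem 1(ii) does not apply. Counting digits does not apply either, since values are exact. Instead we add Gaussian noise to the density $w$, a device familiar from lower bounds in sparse recovery [17].

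We say that a subspace $W\subset\mathbb R^N$ *hides* the index $i$ if there is $u\in\mathbb R^N$ such that

$$u_i=0,\qquad\|u\|\le1,\qquad e_i-u\perp W.$$

By Lemma A.1, a subspace of dimension $r$ hides all but at most $2r$ indices.

**Theorem 3.** *For every $b>0$ and every positive integer $p$, there is $c=c(b,p)>0$ such that*

$$l^{\rm non}(\varepsilon,S_d^b,B_d)\ge\frac{c\,d}{\varepsilon\ln d}\qquad\text{whenever }d^{-p}\le\varepsilon\le c.$$

**Proof.** By decreasing $c$, we may assume that $d$ is large.

*A separated family.* Put $d':=\lfloor d/2\rfloor$, $d'':=d-d'$ and $h:=1/(2\sqrt{p+1})$. Let $U$ be a set of at least $2^{d''-1}$ unit vectors, supported on the last $d''$ coordinates, at mutual distances at least $1/2$. Such a set is obtained by lifting a separated subset of $B_{d''-1}$ to a hemisphere.

Let $A\subset\{1,\dots,d'\}$ have $p$ elements, and let $v\in U$. For each choice of signs $s_0$ and $(s_i)_{i\in A}$, place the mass $2^{-p-1}s_0\prod_{i\in A}s_i$ at the point $h(s_0v+\sum_{i\in A}s_ie_i)$. This measure has total variation one, and the integral of $S_d^b(x,\cdot)$ against it is

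$$F_{A,v}(x)=e^{-b\|x\|^2-b/4}\sinh(2bh\langle x,v\rangle)\prod_{i\in A}\sinh(2bhx_i). \tag{10}$$

Put $a:=e^{-b/2}(2bh^2)^{p+1}$ and

$$k:=\big\lfloor\min\{a/25,(3p)^{-p}\}/\varepsilon\big\rfloor.$$

Then $1\le k\le\binom{d'}p$, so we can fix distinct sets $A_1,\dots,A_k$. For $\mathbf v=(v_1,\dots,v_k)\in U^k$, consider $(2k)^{-1}\sum_sF_{A_s,v_s}$.

If $v_s\ne v'_s$, evaluate the functions belonging to $\mathbf v$ and $\mathbf v'$ at

$$x=h\Big(\sum_{i\in A_s}e_i+\frac{v_s-v_s'}{\|v_s-v_s'\|}\Big).$$

Only the $s$th terms survive. Since $\sinh'\ge1$, the values differ by at least $a/(4k)$.

Replace the point masses by sufficiently narrow continuous bumps, obtaining densities $w_{A,v}$ with $\|w_{A,v}\|_1\le1$. Put $w_{\mathbf v}:=(2k)^{-1}\sum_sw_{A_s,v_s}$. The functions $T_Kw_{\mathbf v}$ then have mutual distances at least $a/(5k)\ge5\varepsilon$.

*Masking.* Consider a nonadaptive method of accuracy $\varepsilon$ with $l\ge1$ points. Put $N:=40kl$ and $\sigma:=\varepsilon/(20kN)$. Choose independent uniform vectors $v_{s,j}\in U$, for $1\le s\le k$ and $0\le j\le N$, and independent standard normal variables $g_{s,j}$. Let $\mathbf v:=(v_{s,0})_s$ and

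$$w:=w_{\mathbf v}+\sigma\sum_{s=1}^k\sum_{j=1}^Ng_{s,j}w_{A_s,v_{s,j}}.$$

By Markov's inequality, the second term has $\mathcal L^1$-norm at most $\varepsilon$ with probability at least $0.95$. In that case $\|w\|_1\le1$, and an accurate output identifies $\mathbf v$. So the method identifies $\mathbf v$ with probability at least $0.7$. Fix its internal randomness so that this remains true. Its points are now fixed.

Let $V_{s,j}\in\mathbb R^{2l}$ be the vector of observations of $w_{A_s,v_{s,j}}$. For each $s$, the columns of the matrix $(V_{s,0},\dots,V_{s,N})$ are exchangeable. By Lemma A.1, its row space hides the index $0$ except with probability $4l/(N+1)$. When it does, $V_{s,0}$ is a combination of the other columns with a coefficient vector of norm at most one.

Let $\mathsf M$ be the matrix with columns $V_{s,j}$, $j\ge1$. Call $\mathbf v$ *good* if the observation vector of $w_{\mathbf v}$ equals $\mathsf M\beta$ for some $\beta$ with $\|\beta\|\le1$. The preceding paragraph shows that $\mathbf v$ is good with probability at least $0.9$.

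Condition on all $v_{s,j}$ with $j\ge1$. For good $\mathbf v$, we may take $\beta$ in the row space of $\mathsf M$, whose dimension is some $r\le2l$. The observations are then a fixed function of $\beta+\sigma\gamma$, where $\gamma$ is standard Gaussian in that space. Let $\varphi_\sigma$ be the density of $\sigma\gamma$. The sum over good $\mathbf v$ of the conditional probabilities of correct identification is at most

$$\int_{\mathbb R^r}\sup_{\|\beta\|\le1}\varphi_\sigma(y-\beta)\,dy\le\Big(1+\frac2{\sigma\sqrt{2\pi}}\Big)^r\le(1+1/\sigma)^{2l}.$$

Here the first inequality follows by enlarging the unit ball to a cube. Consequently,

$$0.7\le0.1+(1+1/\sigma)^{2l}\,2^{-k(d''-1)}.$$

If $l\ge d/\varepsilon$, there is nothing to prove. Otherwise $\ln(1+1/\sigma)\le C\ln d$, with $C$ depending on $p$, and the last display gives $l\ge ckd/\ln d$. □

Theorems 2 and 3 show that, for fixed $b$ and $p$ and in the range of Theorem 3,

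$$l^{\rm non}(\varepsilon,S_d^b,B_d)=d^{1+o(1)}\,\varepsilon^{-1}\qquad(d\to\infty).$$

The next theorem shows that the exponential dependence of $\Lambda$ on $b$ is necessary for $b=O(d)$, even for adaptive methods.

**Theorem 4.** *Suppose that $X$ contains $N$ points at mutual distances at least $D$, and that $N\le e^{bD^2/8}/32$. Then $l(1/10,S_d^b,X)\ge N/20$.*

**Proof.** Move the points $y_1,\dots,y_N$ slightly so that they are interior and the midpoints $(y_i+y_j)/2$, $i\le j$, are distinct. Let $\varphi_i$ be a narrow continuous probability density about $y_i$, and put

$$a_i(x):=\int e^{-b\|x-y\|^2/2}\varphi_i(y)\,dy.$$

Let $w_{ij}=w_{ji}$ be the continuous density of the image of the measure

$$e^{-b\|y-y'\|^2/4}\varphi_i(y)\varphi_j(y')\,dy\,dy'$$

under the map $(y,y')\mapsto(y+y')/2$. The parallelogram identity gives the exact factorization

$$T_Kw_{ij}=a_ia_j. \tag{11}$$

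If the displacements and bumps are small enough, densities belonging to distinct unordered pairs have disjoint supports in $X$, and

$$\|w_{ii}\|_1\le1,\qquad a_i(y_i)^2\ge0.9,\qquad\|w_{ij}\|_1\le2e^{-bD^2/4}\quad(i\ne j).$$

With independent standard normal variables $g_{jk}$, consider the random inputs

$$w^{(0)}:=5\sum_{j<k}g_{jk}w_{jk},\qquad w^{(i)}:=w^{(0)}+\tfrac12w_{ii}\quad(1\le i\le N).$$

Let $\Pr_i$ refer to the input $w^{(i)}$. Since $\mathbb E\|w^{(0)}\|_1\le5N^2e^{-bD^2/4}<0.005$, we have $\|w^{(0)}\|_1\le0.1$ with probability at least $0.95$. On this event, all the inputs are admissible, $\|T_Kw^{(0)}\|_{\sup}\le0.1$, and $T_Kw^{(i)}(y_i)\ge0.35$. A method of accuracy $1/10$ therefore satisfies

$$\Pr\nolimits_0\{\|\hat F\|_{\sup}\le0.2\}\ge0.7,\qquad\Pr\nolimits_i\{\|\hat F\|_{\sup}\le0.2\}\le0.3. \tag{12}$$

After the method has selected $x_1,\dots,x_t$, let $W_t\subset\mathbb R^N$ be spanned by the following vectors:

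- the vectors $(a_j(x_s))_{j\le N}$, for $s\le t$;
- the vectors $e_j,e_k$, whenever one of these points lies in the support of $w_{jk}$.

Then $\dim W_t\le3t$. Suppose that $W_t$ hides $i$, with corresponding vector $u$. Then $a_i(x_s)=\sum_{j\ne i}u_ja_j(x_s)$ for $s\le t$. Multiplying by $a_i(x_s)$ and using (11), we see that $w_{ii}$ and $\sum_{j\ne i}u_jw_{ij}$ have the same $T_K$-values at these points.

Both densities also vanish at these points. Otherwise $e_i\in W_t$, contradicting $\langle e_i-u,e_i\rangle=1$. Thus, on all observations made so far, adding $\frac12w_{ii}$ has the same effect as shifting $(g_{jk})$ by a vector of norm at most $1/10$.

Stop the method just before the first evaluation for which $W_t$ fails to hide $i$. By Lemma A.2, the laws of the stopped observations under $\Pr_0$ and $\Pr_i$ have total variation distance at most $0.05$. Together with (12), this shows that the method is stopped with $\Pr_0$-probability at least $0.35$.

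The spaces $W_t$ increase with $t$. Hence

$$\Pr\nolimits_0\{W_l\text{ does not hide }i\}\ge0.35\qquad\text{for every }i.$$

By Lemma A.1, $W_l$ fails to hide at most $6l$ indices. Summing over $i$ gives $0.35N\le6l$. □

**Corollary 2.** *For an absolute $c>0$,*

$$l(1/10,S_d^b,B_d)\ge c\min\{2^d,e^{b/32}\},\qquad l\big(1/10,S_d^b,[-\tfrac12,\tfrac12]^d\big)\ge c\min\{e^{d/8},e^{bd/32}\}.$$

*For a sequence $(b_d)$, the number $l(\varepsilon,S_d^{b_d},B_d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if $b_d=O(\ln d)$.*

**Proof.** The ball contains $2^d$ points at mutual distances at least $1/2$. By the Gilbert–Varshamov bound, the cube has at least $e^{d/8}$ vertices at mutual squared distances at least $d/4$. Apply Theorem 4, noting that at least one point is always needed.

The first inequality gives the necessity of $b_d=O(\ln d)$. Sufficiency follows from Theorem 2(i) and the inequality $4\sqrt{bt}\le2b+2t$. □

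## 7. Discussion

The exponential size of the grid in [1] cannot be avoided on the cube, even for the Gaussian kernel. On the ball the situation is different. Among Denjoy–Carleman classes of profiles, quasi-analyticity separates those for which linearly many points always suffice from those for which exponentially many can be necessary.

We have counted collocation points only. We do not claim polynomial running time for the minimization in Proposition 1 or for the selection of $F_{k+1}$ in Theorem 2(i). The upper bounds also require very accurate values, as does the algorithm in [7], and computing those values has a cost that is not included.

Two questions remain open. Theorem 3 concerns nonadaptive methods, so adaptivity might improve the product $d/\varepsilon$ for the Gaussian kernel. Also, Theorem 2(iii) excludes polynomial deterministic methods on the unit ball of $\mathcal H$, but we do not know whether deterministic collocation can be polynomial on the smaller class $\mathcal V$.

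## Appendix A

### A.1. Hidden indices

**Lemma A.1.** *A subspace $W\subset\mathbb R^N$ of dimension $r$ hides all but at most $2r$ indices.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $W$. Its diagonal entries are nonnegative and sum to $r$, so at most $2r$ of them exceed $1/2$. If $\Pi_{ii}\le1/2$, put

$$y:=\frac{(I-\Pi)e_i}{1-\Pi_{ii}}.$$

Then $y\perp W$, $y_i=1$ and $\|y\|^2=(1-\Pi_{ii})^{-1}\le2$. The vector $u:=e_i-y$ has the required properties. □

### A.2. Adaptive observations of a Gaussian vector

**Lemma A.2.** *Let $g$ be a standard Gaussian vector and let $\vartheta\in\{0,1\}$. A procedure makes a bounded number of observations $\langle g,q_s\rangle+\vartheta\alpha_s$. Each pair $(q_s,\alpha_s)$, and the decision to stop, is determined by the earlier observations and by independent internal randomness.*

*Suppose that along every run there is a vector $\beta$, with $\|\beta\|\le\eta$, such that $\alpha_s=\langle\beta,q_s\rangle$ for all $s$. Then the joint laws of the internal randomness and the observations under $\vartheta=0$ and $\vartheta=1$ have total variation distance at most $\eta/2$.*

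**Proof.** Condition on the internal randomness. Apply Gram–Schmidt orthogonalization to the $q_s$, performing the same operations on the $\alpha_s$ and on the observations.

If $q_s$ is a linear combination of its predecessors, then $\alpha_s$ is the same combination of its predecessors. The observation is then the same function of the past under both hypotheses.

Every other transformed observation is, conditionally on the past, normal with variance one and mean $\vartheta\alpha_s'$. Here $\alpha_s'=\langle\beta,q_s'\rangle$, and the $q_s'$ are orthonormal. By Bessel's inequality, $\sum_s(\alpha_s')^2\le\eta^2$ along every run. The chain rule bounds the Kullback–Leibler divergence by $\eta^2/2$, and Pinsker's inequality completes the proof. □
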